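# Testing efficiency in biobjective transportation problems with arbitrarily quantified interval costs is as hard as the first-order theory of the reals

Claude

*Autonomous unpublished manuscript*

## Abstract

When the costs and weights of a multiobjective linear program are given as intervals, some entries can be chosen, others are beyond control, and the order in which they are fixed matters. The six concepts of efficiency that quantify the cost matrix and the weight vector as wholes are known to reduce to finitely many linear systems. We determine the complexity of the general concept, in which every entry has its own quantifier and the order is part of the input. Testing it exactly is polynomial-time equivalent to deciding the full first-order theory of the real numbers. This holds already for a nondegenerate basic solution of a transportation problem with two criteria, integer interval endpoints between 0 and 20, and one interval weight, chosen last. Hence, unconditionally, the test is neither in NP nor in co-NP. With one criterion, or with the weights fixed before the costs, exponential time suffices. For the transportation instances, testing up to a tolerance is PSPACE-complete.

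**Keywords** Multiobjective linear programming · Interval analysis · Transportation problem · Quantifier alternation · Theory of the reals

## 1 Introduction

The subject of this paper is the multiobjective linear program

$$\max\ Cx \quad\text{subject to}\quad Ax\le b, \tag{1}$$

with $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and $C\in\mathbb R^{p\times n}$. A feasible point $x^*$ is *efficient* when no feasible $x$ satisfies $Cx\ge Cx^*$ and $Cx\ne Cx^*$. This happens exactly when $x^*$ solves

$$\max\ \lambda^TCx \quad\text{subject to}\quad Ax\le b \tag{2}$$

for some weights $\lambda>0$ (Ehrgott 2005).

We let the costs range over an interval matrix $\boldsymbol C=[\underline C,\overline C]$ and the weights over an interval vector $\boldsymbol\lambda=[\underline\lambda,\overline\lambda]$. All endpoints are rational and $\underline\lambda>0$. The classical notions for interval costs are possible and necessary efficiency (Bitran 1980; Inuiguchi and Sakawa 1996). The first is polynomially decidable and the second is co-NP-complete (Hladík 2012).

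Hladík (2023) added interval weights and studied the six concepts obtained by attaching one quantifier to $C$ and one to $\lambda$. He characterized each of them by linear systems of at most exponential total size. For a nondegenerate basic solution, four of the concepts are polynomially decidable and two are co-NP-complete.

These concepts treat all costs alike and fix them at one moment. In a transportation problem, however, some tariffs may be negotiated and others set by the market, at different times. One then wants to know whether a given plan can be kept efficient.

Giving each entry its own quantifier is customary for interval linear systems (Shary 2002; Sharaya 2018), and the pattern $\forall\exists$ has been used in interval linear programming (Hladík 2016). Quantified linear programs (Subramani 2007; Lorenz et al. 2010) allow any order of quantifiers, but contain no products of quantified variables. Such products do occur in robust linear programming with decision-dependent uncertainty. For this model, Poss et al. (2026) proved that the static continuous problem is complete for the existential theory of the reals.

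**Efficiency for a general prefix.** A *prefix* $Q$ lists the entries of $C$ and $\lambda$ in some order. Each entry carries a quantifier $\forall$ or $\exists$ ranging over its interval. Entries whose interval is a single point may be omitted. We call a feasible solution $x^*$ *$Q$-efficient* if the sentence

$$Q:\quad x^*\text{ is an optimal solution to (2)}$$

is true. The six concepts above are special cases. We show that the general test, with $Q$ as part of the input, is exactly as hard as Tarski's (1951) decision problem for elementary algebra. Two criteria and the constraints of a transportation problem are enough.

**Roadmap.** Section 2 proves this equivalence and derives its consequences. Section 3 gives two examples. Section 4 treats easier cases, testing up to a tolerance, and the existence of a $Q$-efficient solution.

**Notation.** Inequalities between vectors are entrywise. Formulas are built from $0,1,+,-,\cdot,=,<,\le$, the connectives $\wedge,\vee,\neg$, and quantifiers. TR denotes the problem of deciding whether such a sentence is true over $\mathbb R$. All reductions are polynomial-time many-one reductions. Transportation problems are balanced and minimize their criteria, so they take the form (1) after a change of sign.

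## 2 Complexity of efficiency for a general prefix

**Theorem 1** *Checking $Q$-efficiency of $x^*$, with $Q$ as part of the input, is polynomial-time equivalent to TR. The equivalence persists under all of the following restrictions together:*

- *the problem is a transportation problem with $p=2$;*
- *$x^*$ is a nondegenerate basic solution with entries in $\{0,1\}$;*
- *the endpoints of the cost intervals lie in $\{0,1,\dots,20\}$;*
- *$\boldsymbol\lambda=(1,[1,2])^T$, and $Q$ ends with $\exists\lambda_2$.*

*It also persists if the weights are dropped and the quantified statement is "$x^*$ is efficient".*

Table 1 compares this with the other results of the paper.

**Table 1** Complexity of checking $Q$-efficiency

| Setting | Complexity | Result |
|---|---|---|
| General problem (1) | Equivalent to TR | Theorem 1 |
| Transportation, $p=2$, weight chosen last | Equivalent to TR | Theorem 1 |
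| Restricted instances of Theorem 1, up to a tolerance | PSPACE-complete | Proposition 9 |
| $p=1$, or each existential weight precedes its costs | In EXPTIME | Proposition 7 |
| Transportation, basic $x^*$, fixed numbers of suppliers and criteria | Polynomial | Proposition 8 |

The proof has to overcome two obstacles. First, intervals are compact and optimality is a closed condition, whereas TR has unbounded variables and strict inequalities. Sections 2.1 and 2.2 remove this difference. Second, optimality in a transportation problem only bounds differences of potentials, and a single weight must carry out all multiplications. This is handled in Sect. 2.3.

### 2.1 Sentences over the unit cube

A *cube formula* is built from polynomial equations and weak inequalities using $\wedge$, $\vee$ and quantifiers over $[0,1]$. Its free variables also range over $[0,1]$.

For every fixed number of quantifier blocks, Schaefer and Štefankovič (2024) proved that a restriction of this kind does not lower the complexity. We need a reduction that stays polynomial when the number of blocks grows. We borrow their idea of using a Łojasiewicz-type bound.

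We use effective quantifier elimination in the following form, which follows from Basu et al. (2006, Theorem 14.16).

> **(QE)** There is an absolute constant $\gamma\in\mathbb N$ with the following property. Let a prenex formula have at most $\ell$ variables, free or bound. Let its polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of absolute value less than $2^d$. Then it is equivalent to a quantifier-free formula that obeys the same two bounds with $d^{2^{\gamma\ell}}$ in place of $d$.

**Proposition 2** *Every sentence $\Phi$ can be transformed in polynomial time into a cube sentence with the same truth value.*

**Proof** *Preparation.* Put $\Phi$ in prenex form. Replace each variable by $(2u-1)/(u(1-u))$, which maps $u\in(0,1)$ onto $\mathbb R$, and clear the positive denominators. Move the conditions $0<u<1$ into the quantifier-free part, eliminate negations, and insert dummy variables. In polynomial time we obtain

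$$\forall u_1\,\exists u_2\cdots\forall u_{k-1}\,\exists u_k:\ \varphi(u).$$

Here all variables range over $[0,1]$, and $\varphi$ is built by $\wedge,\vee$ from atoms $f\ge0$ and $f>0$. Let $L$ be the length of this sentence. Each $f$ has degree at most $L$ and coefficients of absolute value at most $2^L$.

Let $S_k\subseteq[0,1]^k$ be the set defined by $\varphi$. For $j=k,\dots,1$, let $S_{j-1}$ consist of the points of $[0,1]^{j-1}$ that have no extension to a point of $S_j$. Then $\Phi$ is true iff $S_0\neq\emptyset$.

For $j=0,\dots,k+1$ put

$$r_j:=L+(k+1-j)\big(\gamma(2k+2)+1\big),\qquad N_j:=2^{2^{r_j}}.$$

The numbers $r_j$ are polynomially bounded. They are chosen so that (QE), with $\ell=2k+2$ and $d=N_{j+1}^2$, gives the bound $N_j$.

*Payoff functions.* Obtain $G_k(u,\varepsilon_k)$ from $\varphi$ by replacing $f\ge0$ by $f$, $f>0$ by $f-\varepsilon_k$, $\wedge$ by $\min$, and $\vee$ by $\max$. For $j=k,\dots,1$ define

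$$G_{j-1}(u_1,\dots,u_{j-1},\varepsilon_{j-1}):=-\max_{u_j,\varepsilon_j\in[0,1]}\Big(G_j(u_1,\dots,u_j,\varepsilon_j)+\varepsilon_{j-1}\varepsilon_j^{N_j}\Big). \tag{3}$$

All these functions are continuous. Unfolding (3) expresses $G_j$ as an iterated minimum and maximum of $\pm G_k+\sum_{i>j}\pm\varepsilon_{i-1}\varepsilon_i^{N_i}$.

Hence the condition $y\le\max_{u_j}G_j$ is a prenex formula to which (QE) applies with $\ell=2k+2$ and $d=N_{j+1}^2$. It therefore has a quantifier-free description of degree at most $N_j$. Likewise, $G_0(\varepsilon_0)\ge0$ has a quantifier-free description with coefficients of absolute value less than $2^{N_0}$.

We claim that for every $j$ and every $u\in[0,1]^j$,

$$u\in S_j\iff G_j(u,\varepsilon)\ge0\ \text{ for some }\varepsilon\in(0,1]. \tag{4}$$

This is clear for $j=k$. Assume it for some $j\ge1$, fix $u\in[0,1]^{j-1}$, and put $H(\varepsilon):=\max_{u_j}G_j(u,u_j,\varepsilon)$. The maximum is attained, so $u\in S_{j-1}$ iff $H<0$ on $(0,1]$. By (3), it remains to show that this is equivalent to

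$$\exists\delta\in(0,1]\ \ \forall\varepsilon\in[0,1]:\quad H(\varepsilon)+\delta\varepsilon^{N_j}\le0. \tag{5}$$

Clearly (5) implies $H<0$ on $(0,1]$. Suppose that $H<0$ on $(0,1]$ and that (5) fails. By continuity, there are positive $\eta_i\to0$ such that $y_i:=H(\eta_i)$ satisfies $y_i/\eta_i^{N_j}\to0$.

The points $(\eta_i,y_i)$ lie on the boundary of the set $\{(\varepsilon,y);\ y\le H(\varepsilon)\}$. This set is described by finitely many real polynomials of degree at most $N_j$. At each boundary point, one of them vanishes without being identically zero. Passing to a subsequence, we get a single nonzero polynomial $F$ of degree at most $N_j$ with $F(\eta_i,y_i)=0$ for all $i$.

Since $y_i\ne0$, we may divide $F$ by a power of $y$ and assume that $F(\cdot,0)$ is not the zero polynomial. There are then constants $K,K'>0$ such that, for large $i$,

$$K\eta_i^{N_j}\le|F(\eta_i,0)|=|F(\eta_i,0)-F(\eta_i,y_i)|\le K'|y_i|.$$

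This contradiction proves (4).

*Fixing $\varepsilon_0$.* The function $G_0$ is continuous and nonincreasing. So $\{\varepsilon_0\in[0,1];\ G_0(\varepsilon_0)\ge0\}$ is empty or an interval $[0,\theta]$. If $0<\theta<1$, then $\theta$ is a root of a nonzero integer polynomial with coefficients of absolute value less than $2^{N_0}$. Cauchy's bound then gives $\theta\ge2^{-N_0}$.

By (4), $\Phi$ is therefore true iff $G_0(2^{-N_0})\ge0$. With $\varepsilon_0:=2^{-N_0}$, this says

$$\forall u_1,\varepsilon_1\ \exists u_2,\varepsilon_2\cdots\exists u_k,\varepsilon_k:\quad G_k(u,\varepsilon_k)+\sum_{j=1}^k(-1)^j\varepsilon_{j-1}\varepsilon_j^{N_j}\ge0. \tag{6}$$

The inequality in (6) is an $\wedge,\vee$-combination of weak polynomial inequalities.

*Writing the powers.* We use the doubling device of Fischer and Rabin (1974) and Davenport and Heintz (1988), in a form without negation. Let $W_0(x,y)$ be $y=x^2$, and let $W_{r+1}(x,y)$ be

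$$\exists w\,\forall t\,\exists x',y':\ W_r(x',y')\wedge\big[(2t\le1\wedge x'=x\wedge y'=w)\vee(2t\ge1\wedge x'=w\wedge y'=y)\big].$$

This is equivalent to $\exists w:W_r(x,w)\wedge W_r(w,y)$. Thus $W_r$ is a cube formula with $O(r)$ symbols that defines $y=x^{2^{2^r}}$.

Replace $\varepsilon_0=(1/2)^{N_0}$ and the powers $\varepsilon_j^{N_j}$ in (6) by innermost existential variables, defined through the formulas $W_{r_j}$. The result is a cube sentence of polynomial length. □

### 2.2 Basic equations

A *basic equation* has one of the forms

$$z_i=0,\qquad z_i=1,\qquad z_i=z_j,\qquad z_i+z_j=z_k,\qquad z_iz_j=z_k,$$

with distinct indices and variables in $[0,1]$. Normal forms of this kind are standard (Shor 1991). We include the argument because all variables must stay in $[0,1]$.

**Proposition 3** *Every cube formula can be transformed in polynomial time into an equivalent prenex cube formula whose quantifier-free part is a system of basic equations. If the given formula is prenex, only existential quantifiers are appended to its prefix.*

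**Proof** Pass to prenex form and write every atom by means of inequalities $T\le0$. Repeated indices are avoided by copying variables. The equations $z'=z''$ and $z'+z''=z$ define $z/2$. So halves, averages and products of variables are available, and they lie in $[0,1]$.

Represent every subterm as $T=2^h(T^+-T^-)$, where $T^\pm$ are variables and $h$ is an integer. Variables and constants have $T^-=0$ and $h=0$. A change of sign swaps $T^+$ and $T^-$. For a sum, equalize the two exponents by halving, take averages, and increase the exponent by one. For a product $T=UV$, put

$$T^+=\tfrac12(U^+V^++U^-V^-),\qquad T^-=\tfrac12(U^+V^-+U^-V^+),\qquad h_T=h_U+h_V+1.$$

The exponents are bounded by the length of the formula.

For each atom $T\le0$, add variables $v,s$ and the condition $T^+/2+s=(T^-+v)/2$. The value $v=1$ is always feasible, and $v=0$ is feasible iff $T\le0$. Assign to a conjunction the average of the variables $v$ of its two parts, and to a disjunction their product. Finally, require the variable of the whole formula to be $0$. □

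### 2.3 From equations to a transportation problem

In the next construction, the universal costs select one test, and the weight is then set to the value that this test needs. This is how one weight serves all products. The selection uses arcs that are cheap in only one direction at a time, an idea related to the hardness of finding negative cycles in mixed graphs (Arkin and Papadimitriou 1985).

**Proposition 4** *Let $E$ be a nonempty system of basic equations in $z\in[0,1]^M$. In polynomial time one can construct a biobjective transportation problem with $O((M+|E|)^2)$ suppliers and as many warehouses, a nondegenerate basic $0/1$ solution $x^*$, and interval costs with integer endpoints in $[-4,16]$, such that the following holds. The varying cost entries form four groups $z,y,t,w$, and for every $z\in[0,1]^M$,*

$$z\text{ solves }E\iff\exists y\ \forall t\ \exists w\ \exists\mu\in[1,2]:\ x^*\text{ is optimal for }\lambda=(1,\mu)^T. \tag{7}$$

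*Moreover, $x^*$ is never optimal for $\lambda=(1,\mu)^T$ with $\mu\notin[1,2]$.*

**Proof** *Tests.* Each linear equation of $E$ forms one *test*. Each equation $z_iz_j=z_k$ receives its own new variable $y\in[0,1]$ and gives two tests,

$$\{\mu y-z_i=0,\ \ 0=\mu-1\}\qquad\text{and}\qquad\{\mu y-z_i-z_k=0,\ \ z_j=\mu-1\}. \tag{8}$$

A test is *passed* if it holds for some $\mu\in[1,2]$, which may depend on the test. The first test in (8) says $y=z_i$. The second then says $(1+z_j)z_i=z_i+z_k$. Hence $z$ solves $E$ iff all tests are passed for some $y$. By repeating a test, we may assume that there are at least two.

*Rods and links.* With each variable associate a *rod*, which is a pair of nodes $a,b$. Nodes will carry potentials $\pi$. The *length* $\pi_b-\pi_a$ of a rod will be $z_i$ for a variable $z_i$, and $\mu y$ for a variable $y$. We also use three nodes $o_0,o_1,o_2$ of potential $0$.

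Every equation of a test says that a signed sum of at most three lengths equals some $d\in\{0,1,\mu-1\}$. List the positive terms first. Lay the rods end to end from $o_1$, traversing a rod from $a$ to $b$ for a positive term and from $b$ to $a$ for a negative term. That is, require each rod to start at the potential where the walk currently stands, and require the walk to end at potential $\pi_{o_1}+d$.

Split each of these equalities into two inequalities of the form

$$\pi_v-\pi_u\le d_e,\qquad d_e\in\{0,\pm1,\pm(\mu-1)\}.$$

Such an inequality is a *link* $e=(u,v)$ of the test. Loops are allowed, and links of different tests are regarded as different.

The links of a test imply its equations. Conversely, suppose that its equations hold for some $\mu\in[1,2]$. No rod occurs twice in a test, so the rods can be placed to satisfy all its links. Place the unused rods at $\pi_a=0$. Each walk first rises from $0$ to at most $2$ and then falls to $d\ge0$. Thus all rod nodes have potentials in $[0,2]$.

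*Switches.* For each unordered pair $\{e,e'\}$ of links from different tests, create a *switch*. It consists of two new nodes $g,h$, and $\pi_h-\pi_g$ will be an entry of $t$ ranging over $[-4,4]$. Put $(\mathrm{in},\mathrm{out})=(g,h)$ for $e$, and $(\mathrm{in},\mathrm{out})=(h,g)$ for $e'$. The switch *favours* a link if $\pi_{\rm in}-\pi_{\rm out}=4$ for that link. At either endpoint of its interval, it favours exactly one of $e,e'$.

Number the switches of a link $e=(u,v)$ by $1,\dots,q$, and note that $q\ge1$. Replace the link by the inequalities

$$\pi_{\mathrm{in}_1}-\pi_u\le2,\qquad \pi_{\mathrm{in}_{l+1}}-\pi_{\mathrm{out}_l}\le4\ \ (1\le l<q),\qquad \pi_v-\pi_{\mathrm{out}_q}\le2+d_e. \tag{9}$$

*The transportation problem.* Take one supplier and one warehouse for each node. The costs of the cells $(u,v)$ are given in Table 2.

**Table 2** Costs of the transportation problem

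| Cell | Basic | First cost | Second cost | Group |
|---|---|---|---|---|
| $(v,v)$, $(o_0,o_1)$, $(o_0,o_2)$ | yes | $0$ | $0$ | |
| $(a,b)$, rod of $z_i$ | yes | $[0,1]$ | $0$ | $z$ |
| $(a,b)$, rod of $y$ | yes | $0$ | $[0,1]$ | $y$ |
| $(g,h)$, switch | yes | $[-4,4]$ | $0$ | $t$ |
| $(o_0,a)$, rod | yes | $[0,2]$ | $0$ | $w$ |
| $(o_0,g)$, switch | yes | $[-3,5]$ | $0$ | $w$ |
| $(u,v)$, for $\pi_v-\pi_u\le\alpha+\beta\mu$ in (9) | no | $\alpha$ | $\beta$ | |
| $(o_1,o_2)$ | no | $-1$ | $1$ | |
| $(o_2,o_1)$ | no | $2$ | $-1$ | |
| all other cells | no | $16$ | $0$ | |

No cell is defined twice. Indeed, each inequality in (9) joins a switch node to $o_1$, to a rod node, or to a node of another switch. Each switch node occurs in these inequalities exactly once with each sign.

Let $x^*$ be $1$ on the basic cells and $0$ elsewhere. Define the supplies and demands as its row and column sums. The off-diagonal basic cells form a tree rooted at $o_0$. With the diagonal they therefore form a spanning tree of the bipartite graph, so $x^*$ is a nondegenerate basic solution.

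Let $c_{uv}$ be the first cost plus $\mu$ times the second cost. Define $\pi$ by $\pi_{o_0}=0$ and $\pi_v-\pi_u=c_{uv}$ on the basic cells. By complementary slackness, $x^*$ is optimal iff $\pi_v-\pi_u\le c_{uv}$ on all cells. Rods and switches have the potential differences announced above, and the entries $w$ are the potentials $\pi_a$ and $\pi_g$.

The cells $(o_1,o_2)$ and $(o_2,o_1)$ say that $1\le\mu\le2$. For such $\mu$, all potentials lie in $[-7,9]$, so the cells of cost $16$ impose nothing. Hence $x^*$ is optimal iff $\mu\in[1,2]$ and (9) holds for every link.

*Proof of "$\Leftarrow$" in (7).* Fix a suitable $y$ and any test. No switch joins two links of this test. So $t$ can be chosen such that each of these links is favoured by all its switches. Take $w$ and $\mu$ that answer this $t$. Adding the inequalities (9) of such a link gives

$$\pi_v-\pi_u+4q\le4q+d_e.$$

Thus all links of the test hold, and the test is passed. The test was arbitrary, so $z$ solves $E$.

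*Proof of "$\Rightarrow$" in (7).* Choose $y$ such that all tests are passed. For fixed $z$ and $y$, the optimality conditions are linear in $(t,w,\mu)$. The set of those $t$ that can be answered is therefore convex. So we may assume that every entry of $t$ is $\pm4$.

Call a link *active* if all its switches favour it. Two links from different tests share a switch, so all active links belong to one test. If there are none, take any test. Choose $\mu$ and place the rods so that the links of this test hold and all rod nodes have potentials in $[0,2]$.

It remains to place the switches, which we do by choosing their centres $\xi=(\pi_g+\pi_h)/2$. Suppose that a switch favours $e=(u,v)$ and is the $l$th switch of $e$. Put

$$\xi:=\begin{cases}\pi_u&\text{if the first $l$ switches of $e$ all favour $e$},\\ \pi_v-d_e&\text{otherwise.}\end{cases}$$

Since $|d_e|\le1$, we have $\xi\in[-1,3]$. Hence $\pi_g=\xi\pm2\in[-3,5]$ is admissible.

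Now take any link $e=(u,v)$. Let $\xi_l$ be the centre of its $l$th switch. Put $\chi_l=0$ if this switch favours $e$, and $\chi_l=1$ otherwise. Then $\pi_{\mathrm{in}_l}=\xi_l+2-4\chi_l$ and $\pi_{\mathrm{out}_l}=\xi_l-2+4\chi_l$, so (9) reads

$$\xi_1-\pi_u\le4\chi_1,\qquad \xi_{l+1}-\xi_l\le4\chi_l+4\chi_{l+1},\qquad(\pi_v-d_e)-\xi_q\le4\chi_q.$$

Each left-hand side is a difference of two numbers in $[-1,3]$. So only the inequalities with zero right-hand side need checking.

- If $\chi_1=0$, then $\xi_1=\pi_u$.
- If $\chi_l=\chi_{l+1}=0$, then $\xi_l=\xi_{l+1}$.
- If $\chi_q=0$ and $e$ is not active, then $\xi_q=\pi_v-d_e$.
- If $e$ is active, then $\xi_q=\pi_u$. The last inequality is then the link $e$ itself, which holds.

Therefore $x^*$ is optimal. □

### 2.4 Proof of Theorem 1

Let $A_P$ consist of the rows of $A$ that are active at $x^*$. Then $x^*$ solves (2) iff

$$A_P^Ty=C^T\lambda\quad\text{for some }y\ge0. \tag{10}$$

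So $Q$-efficiency is a sentence of polynomial length, and the test reduces to TR.

Conversely, Propositions 2 and 3 transform any sentence into an equivalent sentence $Q_1z_1\cdots Q_Mz_M:E$ over $[0,1]$, where $E$ is a system of basic equations. Apply Proposition 4 and take

$$Q:=Q_1z_1\cdots Q_Mz_M\ \exists y\ \forall t\ \exists w\ \exists\mu.$$

By (7), the sentence is true iff $x^*$ is $Q$-efficient. Adding $4$ to all costs changes each criterion by a constant and moves the endpoints into $\{0,\dots,20\}$.

Finally, any positive weights can be scaled to $(1,\mu)^T$, and optimality forces $\mu\in[1,2]$. Thus "$\exists\mu\in[1,2]$: $x^*$ is optimal" is equivalent to efficiency of $x^*$. Efficiency is also expressible in TR through (10), which proves the last assertion. □

### 2.5 Further results

TR is hard for NEXPTIME, even without multiplication (Fischer and Rabin 1974; Berman 1980). It belongs to EXPSPACE (Ben-Or et al. 1986; Renegar 1992). It also reduces to its own complement, by negation. Since $\mathrm{NP}\ne\mathrm{NEXPTIME}$ by the nondeterministic time hierarchy theorem, we obtain the following.

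**Corollary 5** *Checking $Q$-efficiency belongs to EXPSPACE. Under the restrictions of Theorem 1, it is hard for NEXPTIME and for co-NEXPTIME. In particular, it is neither in NP nor in co-NP, and it is not in EXPTIME unless EXPTIME = NEXPTIME.*

For a nondegenerate basic solution, each of the six concepts of Hladík (2023) has a short certificate for at least one of the two answers. Corollary 5 rules this out for a general prefix. Polyhedral descriptions fail already with three quantifier blocks.

**Corollary 6** *Let $S\subseteq[0,1]^d$ be defined by weak polynomial inequalities with integer coefficients, joined by $\wedge$ and $\vee$. Then there are a biobjective interval transportation problem, a nondegenerate basic solution $x^*$, $d$ marked cost entries, and a prefix $Q$ of type $\exists\forall\exists$ on the remaining entries, such that $x^*$ is $Q$-efficient exactly for those values of the marked entries in $[0,1]^d$ that belong to $S$.*

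**Proof** Apply Proposition 3 to the description of $S$, and then apply Proposition 4. The auxiliary variables join the block $\exists y$. □

## 3 Examples

**Example 1** The mechanism of (8) can be seen in a small instance of (1). Let

$$C=\begin{pmatrix}z&t&1&0&0\\0&0&0&y&1\end{pmatrix},\qquad\lambda=\begin{pmatrix}1\\ \mu\end{pmatrix},\qquad z,y,\mu\in[1,2],\quad t\in[0,1].$$

Then $c:=C^T\lambda=(z,t,1,\mu y,\mu)^T$. Write the inequalities

$$|c_5-c_3|\le c_2,\quad|c_4-c_1|\le c_2,\quad|c_5-c_1|\le c_3-c_2,\quad|c_4-2c_3|\le c_3-c_2$$

as $Dc\ge0$. Let the feasible set be the cone generated by the columns of $-D^T$. The point $x^*=0$ is optimal iff $Dc\ge0$.

Take $Q=\exists z\,\exists y\,\forall t\,\exists\mu$. The value $t=0$ forces $\mu=1$ and $y=z$. The value $t=1$ forces $\mu=z$ and $\mu y=2$. So the only possible choice is $z=y=\sqrt2$. It works, with $\mu=1+t(\sqrt2-1)$.

Thus $x^*$ is $Q$-efficient, but no rational choice of $z$ and $y$ shows it. If $\mu$ must be chosen before $t$, the two requirements contradict each other.

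**Example 2** Apply Propositions 3 and 4 to the formula $W_r(z,1/2)$ from Sect. 2.1. We get a transportation problem with $O(r^2)$ suppliers in which one marked cost must equal $2^{-1/N}$, where $N=2^{2^r}$. By Eisenstein's criterion, this number has algebraic degree $N$.

Now replace $W_0$ by $y=4x(1-x)$. Every point of $(0,1)$ has exactly two preimages under this map, both in $(0,1)$. The admissible values of the marked cost then form a set of exactly $2^{2^r}$ isolated points.

## 4 Extensions

### 4.1 Easier cases

Unless EXPTIME = NEXPTIME, Theorem 1 needs both the second criterion and the late choice of the weight. To show this, we adapt the scenario expansion known for quantified linear programs (Subramani 2007; Lorenz et al. 2010).

**Proposition 7** *Suppose that $p=1$, or that every existential weight $\lambda_k$ precedes all varying entries of the $k$th row of $C$. Then $Q$-efficiency of a feasible $x^*$ is equivalent to feasibility of a linear system of exponential size, and it can be checked in exponential time.*

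**Proof** For $p=1$ the weight is irrelevant and can be moved to the front. So assume the second condition, and use (10) with $y$ quantified last.

Whenever an existential entry $C_{kj}$ comes after $\lambda_k$, replace it by the real variable $z_{kj}=\lambda_kC_{kj}$. Add the constraints $\lambda_k\underline C_{kj}\le z_{kj}\le\lambda_k\overline C_{kj}$. In every remaining product of two variables, the later variable is universal.

Let $t$ be a universal variable. Once the earlier variables and the later universal variables are fixed, the system is jointly linear in $t$ and the later existential variables. Hence a convex combination of winning strategies for the two endpoints of $t$ wins for the corresponding intermediate value. All universal variables can therefore be restricted to their endpoints.

Introduce one copy of each existential variable for every choice of endpoints of the universal variables that precede it. Impose the constraints for every choice of all endpoints. This is the required linear system. □

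The number of suppliers in Theorem 1 must also grow.

**Proposition 8** *For transportation problems with fixed numbers of suppliers and criteria, $Q$-efficiency of a basic feasible solution can be checked in polynomial time.*

**Proof** Let there be $s$ suppliers. If $x^*_{ij}=0$, then raising a cost of the cell $(i,j)$ preserves optimality of $x^*$. If $x^*_{ij}$ equals the demand of warehouse $j$, then lowering such a cost preserves it. Quantifiers preserve monotonicity, so each of these entries can be replaced by the appropriate endpoint.

The remaining cells form a forest in which every warehouse that occurs has degree at least two. There are therefore at most $2(s-1)$ of them.

Let $c$ be the scalarized costs. Then $x^*$ is optimal iff there is $u\in\mathbb R^s$ such that $c_{ij}+u_i\le c_{i'j}+u_{i'}$ for all $i'$ whenever $x^*_{ij}>0$. We obtain a sentence with a fixed number of variables. Such sentences are decidable in polynomial time (Renegar 1992). □

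### 4.2 Testing up to a tolerance

The proof of Proposition 2 uses extremely small numbers. We now show what remains of the hardness when small errors are tolerated.

Take a nondegenerate basic solution of a transportation problem. Regard the least reduced cost of a nonbasic cell as a function of $C$ and $\lambda$. Let $\nu$ be its value under $Q$, with $\exists$ read as a maximum and $\forall$ as a minimum. Then $x^*$ is $Q$-efficient iff $\nu\ge0$.

**Proposition 9** *Given a rational $\varepsilon>0$, distinguishing $\nu\ge0$ from $\nu<-\varepsilon$ is PSPACE-complete. Hardness holds under the restrictions of Theorem 1 with $\varepsilon=\kappa/s$, where $s$ is the number of suppliers and $\kappa>0$ is an absolute constant.*

**Proof** The least reduced cost has a Lipschitz constant of polynomial bit size on $\boldsymbol C\times\boldsymbol\lambda$. Restricting all entries to a sufficiently fine grid of polynomial bit size therefore changes $\nu$ by at most $\varepsilon/3$. The value on the grid can be computed in polynomial space.

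For hardness, we reduce from quantified Boolean formulas with three literals per clause (Stockmeyer and Meyer 1973). Represent a Boolean variable by an existential $z\in[0,1]$ with $z^2=z$, and its negation by $1-z$. For a universal Boolean variable, use $\forall\tau\,\exists z,z'$ and add the equation $\tau=(z+z')/2$. For each clause, require the product of its three negated literals to be zero.

The resulting cube sentence has the same truth value. Each of its equations expands into a bounded number of basic equations. Apply Proposition 4, with the prefix from Sect. 2.4. If the Boolean formula is true, then $\nu\ge0$.

Suppose that $\nu\ge-\kappa/s$, and repeat the proof of "$\Leftarrow$" in (7) with errors. A link is a sum of at most $s$ inequalities, so it holds up to $\kappa$. Each equation of the selected test then holds up to $4\kappa$. By (8), every basic equation holds up to $O(\kappa)$.

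For small $\kappa$, each $z$ is therefore close to $0$ or $1$, it rounds to $\tau$ whenever $\tau\in\{0,1\}$, and the rounded values satisfy all clauses. Rounding thus gives a winning strategy for the Boolean formula. □

### 4.3 Is there a $Q$-efficient solution?

For problem (1), this question is also equivalent to TR, even with two criteria, provided that unbounded feasible sets are allowed. It is clearly expressible as a sentence of polynomial length.

For the converse, take an instance from Theorem 1 and keep only the constraints that are active at $x^*$. This does not change the pairs $(C,\lambda)$ for which $x^*$ is optimal. The feasible set becomes a cone with apex $x^*$, so $x^*$ is optimal whenever any point is. Hence a $Q$-efficient solution exists iff $x^*$ is $Q$-efficient.

## 5 Conclusion

If interval costs and weights may be quantified entry by entry in any order, then exact testing of efficiency is equivalent to deciding the first-order theory of the reals. The full difficulty is present in transportation problems with two criteria and small integer data. It comes from choosing a weight after the costs that it multiplies. When the weights come first, one linear system of exponential size decides the question.

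We have not identified a classical complexity class for which the general test is complete. By Theorem 1, that is the same question as for Tarski's decision problem itself.
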